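# Cross-validation in distributed reduced rank regression: With a window of consistency for order determination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed reduced rank regression with the adaptive trace norm estimates the rank consistently when its regularization parameter is set by theory. In practice the parameter is cross-validated. We ask when this gives the right rank, in a Gaussian model with $p$ covariates and proportionally many responses. If the exponent $\gamma$ of the adaptive weights is at most one, $K$-fold cross-validation is inconsistent for every detectable signal. If $\gamma>1$, it is consistent in a window of signal strengths, and this window has an upper end. For a fixed signal and $N$ observations, it succeeds when $p\ll N\ll p^2$ and fails with probability tending to one when $N\gg p^2$. In the latter case the number of spurious directions has order $p^{1/7}$, and its limit law is given by the minimizer of an integrated Brownian motion with drift. We also find the limiting probability of success when $N\asymp p^2$, and show that a vanishing inflation of the selected parameter restores consistency.

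*AMS 2020 subject classifications:* 62H12, 62J07, 60B20, 68W15

*Keywords:* Adaptive trace norm, Cross-validation, Distributed estimation, Order determination

## 1. Introduction

Massive multivariate data are often stored on many machines and analyzed without being pooled. For reduced rank regression, Chen, Xu and Zhu [10] combined the surrogate loss of Jordan et al. [12] with the adaptive trace norm of Chen, Dong and Chan [9]. Their algorithm replaces each singular value $y$ of a working matrix by $(y-\lambda y^{-\gamma})_+$, and so returns a loading matrix and its rank together. The rank is proved consistent for a deterministic $\lambda$ that involves unknown constants. In the numerical work of [10], $\lambda$ is chosen by cross-validation. This raises a question: for which exponents $\gamma$, and for how much data, is the *cross-validated* rank correct?

Tuning for prediction is known to select too many variables in linear models [14,18]. For ranks, Bunea et al. [7] observed in simulations that a validated trace norm penalty misses the rank. Josse and Sardy [13] tuned the adaptive trace norm by an unbiased risk estimate, and their tables show a slight overestimation at high signal-to-noise ratios. Other tuning rules were proposed by Bing and Wegkamp [3], She and Tran [19] and Wen et al. [23]. We know of no theorem that decides whether the cross-validated adaptive trace norm is rank consistent, or that gives the distribution of its rank.

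We obtain both, for a fixed rank and proportionally growing dimensions. The exponent $\gamma=1$ turns out to be critical. Our main finding concerns $\gamma>1$. Here cross-validation is consistent for moderate signals, but **it becomes inconsistent when the signal is too strong or the sample is too large**. Suppose that the $d_0$ nonzero singular values of the standardized loading matrix equal a fixed $\theta$, the noise variance is $\varsigma^2$, there are $q$ responses, and $N/p\to\infty$. We show that

$$
\Pr(\widehat d=d_0)=\Pr\left\{\zeta<\Big(\frac{K}{K-1}\Big)^2\,\frac{d_0\,\varsigma^2(p+q)^2}{N\theta^2}\right\}+o(1),\tag{1}
$$

where $\zeta$ is a positive random variable whose law has no parameters.

The reason is a competition between two gains. Raising the threshold above the noise shrinks the signal directions and improves prediction, but this gain disappears as the signal grows. Lowering the threshold slightly into the noise produces a random gain of constant size. With enough data the second gain wins.

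The main technical difficulty is that the $K$ validation errors are dependent. We show that they decouple near the edge of the noise spectrum, because the edge singular vectors of different training samples are almost orthogonal. This is a quantitative relative of the noise sensitivity of top eigenvectors [6,8]. Brownian approximations to a cross-validation curve appeared earlier in density estimation [16].

Section 2 derives the limit laws. Section 3 describes the window of consistency and gives two remedies. Section 4 concludes.

We use the following notation. Constants $c,C>0$ may change from line to line. We write $\sigma_i(\mathbf A)$ for the $i$th largest singular value, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\Rightarrow$ for convergence in distribution. A $p\times q$ matrix is *standard* if its entries are independent $N(0,1/p)$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(p^{-D})$ for every $D$.

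For an odd function $f$, the matrix $f(\mathbf A)$ is obtained by applying $f$ to the singular values. The dilation

$$
\mathcal H(\mathbf A)=\begin{pmatrix}\mathbf 0&\mathbf A\\ \mathbf A^\top&\mathbf 0\end{pmatrix}
$$

satisfies $f\{\mathcal H(\mathbf A)\}=\mathcal H\{f(\mathbf A)\}$. If $f$ is Lipschitz, then $\mathbf A\mapsto f(\mathbf A)$ is Lipschitz in $\|\cdot\|_F$ with the same constant. If a symmetric $\mathbf H$ has eigenpairs $(\lambda_i,\mathbf w_i)$ and $f$ is smooth near its spectrum, the derivative is [2]

$$
\mathrm Df(\mathbf H)[\mathbf E]=\sum_{i,j}f^{[1]}(\lambda_i,\lambda_j)\,(\mathbf w_i^\top\mathbf E\mathbf w_j)\,\mathbf w_i\mathbf w_j^\top,\tag{2}
$$

where $f^{[1]}$ is the divided difference.

## 2. Cross-validation

There are $m$ machines with $n$ observations each, and $N=nm$. Machine $j$ holds

$$
\mathbf Y_j=\mathbf X_j\mathbf B_j+\mathbf E_j,\qquad \mathbf X_j\in\mathbb R^{n\times p},\quad \mathbf Y_j\in\mathbb R^{n\times q}.
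$$

All errors are independent, and those of machine $j$ are $N(0,\varsigma_j^2)$. The $\mathbf B_j$ and $\varsigma_j$ may differ between machines. The target is $\mathbf B_0=m^{-1}\sum_j\mathbf B_j$, which has rank $d_0$. Put $\varsigma^2=m^{-1}\sum_j\varsigma_j^2$.

### 2.1. A brief review of the distributed estimate

Let $\widehat\Sigma_j=\mathbf X_j^\top\mathbf X_j/n$, $\widehat\Sigma=m^{-1}\sum_j\widehat\Sigma_j$ and $\mathbf Z_N=N^{-1}\sum_j\mathbf X_j^\top\mathbf Y_j$. For $\tau\ge0$, let $\eta_\tau$ be the odd function with

$$
\eta_\tau(y)=(y-\tau^{\gamma+1}y^{-\gamma})_+,\qquad y>0 .
$$

The iteration of [10] is

$$
\mathbf M^{(t)}=\mathbf X_1\widehat\Sigma_1^{-1}\{\mathbf Z_N+(\widehat\Sigma_1-\widehat\Sigma)\widehat{\mathbf B}^{(t-1)}\},\qquad
\widehat{\mathbf B}^{(t)}=n^{-1}\widehat\Sigma_1^{-1}\mathbf X_1^\top\,\eta_{\lambda^{1/(\gamma+1)}}(\mathbf M^{(t)}).\tag{3}
$$

The estimated rank is the number of singular values of $\mathbf M^{(t)}$ above $\lambda^{1/(\gamma+1)}$.

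### 2.2. The cross-validated rank

No splitting scheme is specified in [10]. We use ordinary $K$-fold cross-validation, stratified by machine so that every fold has the target $\mathbf B_0$. Each machine divides its rows into $K$ equal blocks, and the $k$th blocks together form the fold $(\mathbf X_{(k)},\mathbf Y_{(k)})$, with errors $\mathbf E_{(k)}$. Let $\widehat{\mathbf B}_{-k}(\lambda)$ be the output of (3) without fold $k$, and let

$$
\mathrm{CV}(\lambda)=\sum_{k=1}^K\|\mathbf Y_{(k)}-\mathbf X_{(k)}\widehat{\mathbf B}_{-k}(\lambda)\|_F^2 .
$$

Let $\widehat\lambda$ minimize $\mathrm{CV}$ over $\lambda\ge0$, up to an error $o_P(\varsigma^2)$. Let $\widehat d$ be the rank returned by (3) on the full sample with $\lambda=\widehat\lambda$.

We first treat *balanced* designs, in which every block has the same normalized Gram matrix $\Sigma\succ0$. Random designs follow in Section 2.4. Put $\kappa=\{K/(K-1)\}^{1/2}$ and

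$$
\tau=\frac{(m/p)^{1/2}\lambda^{1/(\gamma+1)}}{\varsigma},\qquad
\Theta=\frac{(N/p)^{1/2}\,\Sigma^{1/2}\mathbf B_0}{\kappa\varsigma},\qquad
\mathbf G_k=\frac{(\mathbf X_{(k)}^\top\mathbf X_{(k)})^{-1/2}\mathbf X_{(k)}^\top\mathbf E_{(k)}}{\varsigma p^{1/2}} .
$$

The $\mathbf G_k$ are independent and standard. Define

$$
\overline{\mathbf G}_k=(K-1)^{-1/2}\sum_{l\ne k}\mathbf G_l,\qquad \mathbf A_k=\Theta+\overline{\mathbf G}_k,\qquad \mathbf A_0=\kappa\Theta+K^{-1/2}\sum_l\mathbf G_l .
$$

For a balanced design $\widehat\Sigma_1=\widehat\Sigma$, so $\mathbf M^{(t)}$ does not depend on $t$. Up to a left factor with orthonormal columns, it equals $\varsigma(p/m)^{1/2}\mathbf A_0$ on the full sample and $\varsigma(p/m)^{1/2}\mathbf A_k$ without fold $k$. Consequently, up to an additive constant, $(K-1)\mathrm{CV}(\lambda)/(p\varsigma^2)$ equals

$$
\mathcal C(\tau)=\sum_{k=1}^K\|\Theta+(K-1)^{1/2}\mathbf G_k-\eta_\tau(\mathbf A_k)\|_F^2 .\tag{4}
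$$

Thus $\widehat\tau$ minimizes $\mathcal C$ up to $o_P(1/p)$, and $\widehat d=\#\{i:\sigma_i(\mathbf A_0)>\widehat\tau\}$.

Let $(y_{ki},\mathbf u_{ki},\mathbf v_{ki})$ be the singular triples of $\mathbf A_k$, in decreasing order. Put $a_{ki}=\mathbf u_{ki}^\top\Theta\mathbf v_{ki}$ and $\xi_{ki}=(K-1)^{1/2}\mathbf u_{ki}^\top\mathbf G_k\mathbf v_{ki}$. Up to a constant, $\mathcal C=S+Q$, where

$$
S(\tau)=\sum_{k=1}^K\sum_{i\le d_0}\{\eta_\tau(y_{ki})-a_{ki}-\xi_{ki}\}^2,\qquad
Q(\tau)=\sum_{k=1}^K\sum_{i>d_0}\eta_\tau(y_{ki})\{\eta_\tau(y_{ki})-2a_{ki}-2\xi_{ki}\}.
$$

### 2.3. Theoretical properties

Let $x_1\ge\dots\ge x_{d_0}$ be the nonzero singular values of $\Theta$. Let $\beta=q/p$, $\tau_0=1+\beta^{1/2}$ and

$$
y(x)=(x^2+1+\beta+\beta x^{-2})^{1/2},\qquad r(x)=\frac{1+\beta+2\beta x^{-2}}{y(x)} .
$$

Write $y_i=y(x_i)$ and $r_i=r(x_i)$. Here $\tau_0$ is the edge of the noise spectrum, $y_i$ is the location of the $i$th sample singular value, and $r_i$ is the optimal amount by which to shrink it [11]. The excess loss on the signal directions is

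$$
\ell(\tau)=\sum_{i\le d_0}\{\eta_\tau(y_i)-y_i+r_i\}^2 .
$$

Our conditions are the following.

**(C1)** The numbers $K\ge2$, $d_0\ge1$ and $\gamma\ge0$ are fixed, $p\to\infty$, and $\beta$ converges to a limit in $(0,1)$.

**(C2)** The ratio $x_1/x_{d_0}$ is bounded, and $\liminf(x_{d_0}-\beta^{1/4})>0$.

**(C3)** $\liminf\{\inf_{\tau\ge y_{d_0}}\ell(\tau)-\inf_{\tau_0\le\tau\le y_{d_0}}\ell(\tau)\}>0$.

Condition (C2) makes every signal separate from the noise in a training sample. Condition (C3) says that it does not pay to discard the weakest signal in order to shrink the others. It holds if the $x_i$ are equal. It also holds if $x_{d_0}\ge2(1+d_0^{1/2})$, because $\ell(\tau_0)\le d_0\tau_0^2$, whereas $\ell(\tau)\ge(y_{d_0}-\tau_0)^2$ for $\tau\ge y_{d_0}$.

Define

$$
\alpha=\sum_{i\le d_0}y_i^{-2\gamma},\qquad \chi=\sum_{i\le d_0}y_i^{-\gamma}r_i,\qquad \Delta=\chi/\alpha-\tau_0^{\gamma+1}.
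$$

For $\tau\le y_{d_0}$, $\ell(\tau)$ equals $\alpha(\tau^{\gamma+1}-\tau_0^{\gamma+1}-\Delta)^2$ plus a constant. Hence the signals favor a threshold above the noise exactly when $\Delta>0$. The relevant scales are

$$
\nu=\frac{4\sqrt2\,\beta^{1/4}}{3\pi\tau_0^{1/2}},\qquad
s_p=\{\nu(1+\gamma)^2\kappa^2p^2\}^{-2/7}\asymp p^{-4/7},\qquad
e_p=\nu p s_p^{3/2}\asymp p^{1/7},
$$

$$
g_p=\kappa^2p\,\alpha\Delta^2,\qquad h_p=-2(1+\gamma)\tau_0^\gamma\kappa^2\,p s_p\,\alpha\Delta .
$$

For a standard Brownian motion $W$, let

$$
\mathcal Z(u)=\frac8{35}u^{7/2}-2\int_0^uW(v^{3/2})\,dv,\qquad
\zeta=-\min_{u\ge0}\mathcal Z(u),\qquad U_h=\arg\min_{u\ge0}\{\mathcal Z(u)-hu\}.
$$

**Theorem 1.** *For a balanced design, assume (C1)–(C3). Then $\Pr(\widehat d\ge d_0)\to1$, and the following hold.*

*(i) If $\liminf\Delta>0$ and $g_p\to g\in[0,\infty]$, then*

$$
\Pr(\widehat d=d_0)\to\Pr(\zeta<g),\qquad (\widehat d-d_0)/e_p\Rightarrow U_0^{3/2}\,I(\zeta>g).
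$$

*(ii) If $\limsup\Delta<0$ and $h_p\to h\in[0,\infty)$, then $(\widehat d-d_0)/e_p\Rightarrow U_h^{3/2}$.*

*(iii) If $\limsup\Delta<0$ and $h_p\to\infty$, then $(\widehat d-d_0)/\{e_p(5h_p/4)^{3/5}\}\to1$ in probability.*

The proof uses five lemmas and three known facts about a standard matrix $\mathbf G$. Let $\mu$ be the Marchenko–Pastur law of its singular values, with density

$$
\frac{\big[(\tau_0^2-y^2)\{y^2-(1-\beta^{1/2})^2\}\big]_+^{1/2}}{\pi\beta y}.
$$

Let $F(\tau)=q\,\mu\{(\tau,\infty)\}$. For $0\le s\le\tau_0$ we have $F(\tau_0-s)\asymp ps^{3/2}$ and $F(\tau_0-s)=\nu ps^{3/2}\{1+O(s)\}$. Fix $\epsilon=1/100$.

**(R1)** *Rigidity* [4, Theorem 2.10]. W.o.p., $\|\mathbf G\|\le\tau_0+p^{-2/3+\epsilon}$ and $\sup_\tau|\#\{i:\sigma_i(\mathbf G)>\tau\}-F(\tau)|\le p^\epsilon$.

**(R2)** *Stieltjes transform.* For $x\ge\beta^{1/4}$, $\int\{y(x)^2-v^2\}^{-1}\mu(dv)=(\beta+x^2)^{-1}$.

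**(R3)** *Outliers* [1, Section 3.1]. If the $x_i$ are fixed and exceed $\lim\beta^{1/4}$, then $\sigma_i(\Theta+\mathbf G)-y_i\to0$ in probability for $i\le d_0$.

For $0\le k\le K$, put $n_k(\tau)=\#\{i>d_0:\sigma_i(\mathbf A_k)>\tau\}$. By (R1) and interlacing, w.o.p.

$$
n_k(\tau_0+s_p/2)=0,\qquad \sup_\tau|n_k(\tau)-F(\tau)|\le2p^\epsilon .\tag{5}
$$

By passing to subsequences, we may assume that the $x_i$ either all converge or all diverge. Then (R3) and Weyl's inequality give, in probability,

$$
y_{ki}/y_i\to1,\qquad \sigma_i(\mathbf A_0)/y(\kappa x_i)\to1\qquad(1\le k\le K,\ i\le d_0).\tag{6}
$$

**Lemma 1.** *For each $h\ge0$, $U_h$ is almost surely unique and positive. The variable $\zeta$ is almost surely positive, has no atoms, and has unbounded support.*

**Proof of Lemma 1.** Minimizers exist because $\mathcal Z(u)/u^{7/2}\to8/35$ as $u\to\infty$. The integral in $\mathcal Z(u)$ is normal with variance $8u^{7/2}/35$. Hence $\zeta\ge-\mathcal Z(1)$ has unbounded support, and $\Pr\{\mathcal Z(u)<0\}\to1/2$ as $u\downarrow0$. By Blumenthal's zero–one law, $\mathcal Z$ almost surely takes negative values. So $\zeta>0$ and every minimizer is positive.

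Write $W(v)=W'(v)+W(1)\min(v,1)$, where $W'$ is independent of $W(1)$. The function $\psi(u)=2\int_0^u\min(v^{3/2},1)\,dv$ is strictly increasing. Given $W'$, the quantity $\max_u\{hu-\mathcal Z(u)\}$ is convex in $W(1)$, and $\psi(u)$ is a subgradient for every maximizer $u$. A convex function is differentiable almost everywhere, which gives uniqueness. This convex function is strictly increasing wherever it is positive, so $\zeta$ has no atoms. □

Let $\mathbf H_k=\mathcal H(\mathbf A_k)$, and let $\mathbf P_k(s)$ be its spectral projection on $[\tau_0-s,\tau_0+s]$. The next lemma says that singular vectors near the edge carry almost no signal. It uses the familiar resolvent reduction for finite rank perturbations; compare [1,5].

**Lemma 2.** *W.o.p., $\|\mathbf P_k(s)\mathcal H(\Theta)\mathbf P_k(s)\|\le Cs^2/s_p$ for all $s\ge s_p$.*

**Proof of Lemma 2.** Write $\Theta=\mathbf U\mathbf D\mathbf V^\top$ with $\mathbf D=\mathrm{diag}(x_i)$. Then $\mathcal H(\Theta)=\mathbf O\mathbf J\mathbf O^\top$, where $\mathbf O=\mathrm{diag}(\mathbf U,\mathbf V)$ and $\mathbf J=\mathcal H(\mathbf D)$. Let $z=\tau_0+s_p$ and $\mathbf R=\{z\mathbf I-\mathcal H(\overline{\mathbf G}_k)\}^{-1}$. W.o.p., $\mathbf R\succ0$ and $\|\mathbf R\|\le2/s_p$.

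The diagonal blocks of $\mathbf R$ are $z(z^2\mathbf I-\overline{\mathbf G}_k\overline{\mathbf G}_k^\top)^{-1}$ and $z(z^2\mathbf I-\overline{\mathbf G}_k^\top\overline{\mathbf G}_k)^{-1}$. By (R1), their normalized traces may be computed from $\mu$ with error $O\{p^\epsilon/(ps_p)\}=o(1)$. By (R2) at $x=\beta^{1/4}$, they equal $1+o(1)$ and $\beta^{-1/2}+o(1)$.

Fix a unit vector $\mathbf w_0$. By orthogonal invariance, $\|\mathbf R^{1/2}\mathbf w_0\|$ has the same law when the two blocks of $\mathbf w_0$ are rotated independently and uniformly. It is a $(2/s_p)^{1/2}$-Lipschitz function of $\mathbf w_0$. By concentration on spheres, it deviates from its conditional mean by $\delta$ with probability at most $C\exp(-cps_p\delta^2)$. Polarization now gives, w.o.p.,

$$
\mathbf O^\top\mathbf R\mathbf O=\mathrm{diag}(\mathbf I_{d_0},\beta^{-1/2}\mathbf I_{d_0})+o(1).
$$

Up to $o(1)$, the matrix $\mathbf J^{-1}-\mathbf O^\top\mathbf R\mathbf O$ is therefore a direct sum of bounded $2\times2$ blocks with determinants $\beta^{-1/2}-x_i^{-2}\ge c$. Its inverse is bounded. Also $\|\mathbf O^\top\mathbf R\|^2\le\|\mathbf R\|\,\|\mathbf O^\top\mathbf R\mathbf O\|\le C/s_p$.

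Let $\mathbf w$ be a unit vector in the range of $\mathbf P_k(s)$. Put $\mathbf e=(z\mathbf I-\mathbf H_k)\mathbf w$ and $\mathbf f=\mathbf J\mathbf O^\top\mathbf w$. Then $\|\mathbf e\|\le2s$ and $\mathbf w=\mathbf R\mathbf O\mathbf f+\mathbf R\mathbf e$, so

$$
(\mathbf J^{-1}-\mathbf O^\top\mathbf R\mathbf O)\mathbf f=\mathbf O^\top\mathbf R\mathbf e .
$$

Thus $\|\mathbf f\|^2\le Cs^2/s_p$, and $|\mathbf w^\top\mathcal H(\Theta)\mathbf w|=|\mathbf f^\top\mathbf J^{-1}\mathbf f|\le Cs^2/s_p$. □

Fix $L\ge2$. Let $\Pi_k$ be the spectral projection of $\mathbf H_k$ on the eigenvalues within $Ls_p$ of $\tau_0$ or $-\tau_0$. W.o.p. its rank is of order $e_p$.

**Lemma 3.** *For $k\ne l$, $E\|\Pi_l\Pi_k\|^2\le Cs_p$.*

**Proof of Lemma 3.** Let $\mathbf P=\mathbf P_k(Ls_p)$ and $\mathbf T=\mathrm{diag}(\mathbf I_p,-\mathbf I_q)$. Then $\Pi_k=\mathbf P+\mathbf T\mathbf P\mathbf T$, and $\mathbf T$ commutes with $\Pi_l$. It suffices to bound $E\|\Pi_l\mathbf P\|^2$.

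For unit vectors $\mathbf a\in\mathbb R^p$ and $\mathbf b\in\mathbb R^q$, write $\boldsymbol\omega=(\mathbf a^\top,\mathbf b^\top)^\top$. For a small constant $\delta>0$, define

$$
\mathcal M=\max_{\mathbf a,\mathbf b}\{\mathbf a^\top\overline{\mathbf G}_k\mathbf b+\delta\,\boldsymbol\omega^\top\Pi_l\boldsymbol\omega/2\}\ge0 .
$$

Every unit vector in the range of $\mathbf P$ has the form $\boldsymbol\omega/\sqrt2$. By Lemma 2, w.o.p. all such vectors satisfy $\mathbf a^\top\overline{\mathbf G}_k\mathbf b\ge\tau_0-Cs_p$. Hence

$$
E\mathcal M\ge\tau_0-Cs_p+\delta E\|\Pi_l\mathbf P\|^2 .\tag{7}
$$

For an upper bound, write $\overline{\mathbf G}_k=\rho\overline{\mathbf G}_l+(1-\rho^2)^{1/2}\mathbf G'$. Here $\rho=(K-2)/(K-1)$, and $\mathbf G'$ is standard and independent of $\overline{\mathbf G}_l$. Put

$$
c_1=1+\rho^2\beta^{1/2},\qquad c_2=\beta^{1/2}+\rho^2,\qquad
\Lambda=\mathrm{diag}(c_1\mathbf I_p,c_2\mathbf I_q)-\rho\,\mathcal H(\overline{\mathbf G}_l).
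$$

Since $c_1c_2-\rho^2\tau_0^2=\beta^{1/2}(1-\rho^2)^2$, we can choose $\delta$ so that $\Lambda\succeq2\delta\mathbf I$ whenever $\overline{\mathbf G}_l$ satisfies (R1). Condition on such a $\overline{\mathbf G}_l$.

Unit vectors satisfy $\|\mathbf a\mathbf b^\top-\mathbf a'\mathbf b'^\top\|_F^2\le\|\mathbf a-\mathbf a'\|^2+\|\mathbf b-\mathbf b'\|^2$. By the Sudakov–Fernique inequality with a common mean [22], the expected maximum does not decrease when $\mathbf a^\top\mathbf G'\mathbf b$ is replaced by $\mathbf g^\top\boldsymbol\omega$, with $\mathbf g\sim N(\mathbf 0,\mathbf I/p)$. The new objective is

$$
(c_1+c_2)/2-\boldsymbol\omega^\top(\Lambda-\delta\Pi_l)\boldsymbol\omega/2+(1-\rho^2)^{1/2}\mathbf g^\top\boldsymbol\omega .
$$

Maximizing it over all of $\mathbb R^{p+q}$ gives

$$
E(\mathcal M\mid\overline{\mathbf G}_l)\le\frac{c_1+c_2}2+\frac{1-\rho^2}{2p}\,\mathrm{tr}(\Lambda-\delta\Pi_l)^{-1}.
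$$

Removing $\delta\Pi_l$ changes the trace by $O(e_p)$. Moreover,

$$
\mathrm{tr}\,\Lambda^{-1}=\frac{p-q}{c_1}+\sum_{i\le q}\frac{c_1+c_2}{c_1c_2-\rho^2\sigma_i^2(\overline{\mathbf G}_l)}
=\frac{p-q}{c_1}+\frac{q(c_1+c_2)}{\beta^{1/2}c_1}+O(p^\epsilon)=p\tau_0+O(p^\epsilon).
$$

The second equality uses (R1), and (R2) at $x=\beta^{1/4}/\rho$; it is immediate if $\rho=0$. The third uses $c_1+c_2=(1+\rho^2)\tau_0$. The exceptional event is negligible because $\mathcal M\le\|\overline{\mathbf G}_k\|+\delta$. We conclude that $E\mathcal M\le\tau_0+O(e_p/p)$. As $e_p/p=o(s_p)$, comparison with (7) proves the lemma. □

For $u\le\tau_0/s_p$, define $\mathcal Z_p(u)=p\,Q(\tau_0-us_p)/(K-1)$.

**Lemma 4.**

*(a) W.o.p., $\mathcal Z_p(u)=0$ for all $u\le-1$.*

*(b) There is a deterministic function $V_p$ such that, uniformly over $1\le u\le\tau_0/s_p$,*

$$
V_p(u)\asymp u^{7/2},\qquad V_p(u)=\tfrac8{35}u^{7/2}\{1+O(us_p)\},\qquad
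|\mathcal Z_p(u)-V_p(u)|\le O_P(1)u^{5/2}+o_P(1)u^{7/2}.
$$

*(c) For every $L$, $\mathcal Z_p(u)\Rightarrow\mathcal Z(u_+)$ in $C[-1,L]$.*

**Proof of Lemma 4.** Part (a) follows from (5). Write $\tau=\tau_0-us_p$ with $u\ge-1$, and $\bar u=\max(u,1)$. For $\tau<y\le\tau_0+s_p$, the derivative $\eta_\tau'(y)=1+\gamma(\tau/y)^{\gamma+1}$ lies in $[1,1+\gamma]$ and equals $(1+\gamma)\{1+O(\bar us_p)\}$. We will also use the identity

$$
(1+\gamma)^2\kappa^2\,p\,e_ps_p^2=1.\tag{8}
$$

*Step 1. The terms without $\xi$.* Let $V_p(u)=\kappa^2pq\int\eta_\tau^2\,d\mu$. Since $\int_0^s2(s-v)v^{3/2}dv=8s^{7/2}/35$, the expansion of $F$ and (8) give the stated properties of $V_p$. They also give $V_p(u)\to8u_+^{7/2}/35$ uniformly on $[-1,L]$. By (5),

$$
\frac p{K-1}\sum_k\sum_{i>d_0}\eta_\tau(y_{ki})^2=V_p(u)+O(p^{\epsilon-1/7}\bar u^2).
$$

The $a_{ki}$ with $i>d_0$ and $y_{ki}>\tau$ are diagonal entries, in an orthonormal basis, of $\mathbf P_k(\bar us_p)\mathcal H(\Theta)\mathbf P_k(\bar us_p)$. This matrix has rank at most $2d_0$. By Lemma 2, the absolute values of these $a_{ki}$ sum to $O(\bar u^2s_p)$. They therefore contribute $O(ps_p^2\bar u^3)=O(p^{-1/7}\bar u^3)$ to $\mathcal Z_p(u)$.

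*Step 2. Uniform bounds for the terms with $\xi$.* Given $\mathbf A_k$, the $\xi_{ki}$ are independent $N\{0,(K-1)/p\}$. Let $T_k(j)=\sum_{d_0<i\le d_0+j}\xi_{ki}$. The Hájek–Rényi inequality yields

$$
\sup_j\frac{|T_k(j)|}{e_p+j}=O_P\{(pe_p)^{-1/2}\}=O_P(s_p).
$$

W.o.p. we have

$$
\sum_{i>d_0}\eta_\tau(y_{ki})\xi_{ki}=\int_\tau^{\tau_0+s_p}\eta_\tau'(y)\,T_k\{n_k(y)\}\,dy,
$$

and $n_k(y)\le Ce_p\bar u^{3/2}$ in this integral. By (8), these terms contribute $O_P(1)\bar u^{5/2}$ to $\mathcal Z_p(u)$, uniformly in $u$. This proves (b). It also shows that, uniformly on $[-1,L]$,

$$
\mathcal Z_p(u)=\tfrac8{35}u_+^{7/2}-2\mathcal W_p(u)+o_P(1),\qquad
\mathcal W_p(u)=\frac{(1+\gamma)p}{K-1}\sum_k\sum_{i>d_0}(y_{ki}-\tau)_+\,\xi_{ki}.
$$

By the same representation, $\mathcal W_p$ has an $O_P(1)$ Lipschitz constant on $[-1,L]$. It vanishes at $-1$ w.o.p., so it is tight.

*Step 3. Finite-dimensional limits.* Fix $u_1,\dots,u_J\in[-1,L]$ and real $b_1,\dots,b_J$. Let $\phi$ be the continuous odd function that equals $\sum_jb_j(y-\tau_0+u_js_p)_+$ on $[0,\tau_0+s_p]$, is linear on $[\tau_0+s_p,\tau_0+2s_p]$, and vanishes beyond. Its Lipschitz constant is $O(1)$ and its supremum is $O(s_p)$. By (5) and (6), with probability tending to one,

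$$
\sum_jb_j\mathcal W_p(u_j)=\frac{1+\gamma}{(K-1)^{1/2}}\,\Xi,\qquad \Xi=p\sum_k\langle\mathbf G_k,\phi(\mathbf A_k)\rangle .
$$

Let $v=\int_0^\infty\{\sum_jb_j(u_j-a^{2/3})_+\}^2da$. By (5) and (8), $p\|\phi(\mathbf A_k)\|_F^2=v/\{(1+\gamma)\kappa\}^2+o(1)$ w.o.p. The same holds in $L^1$, since the left side is polynomially bounded.

We differentiate the characteristic function $\Psi(\omega)=Ee^{\mathrm i\omega\Xi}$, as in [17]. The matrix $\mathbf A_k$ does not involve $\mathbf G_k$, and $\Xi$ is Lipschitz in $\mathbf G_k$. Gaussian integration by parts gives

$$
\Psi'(\omega)=-\omega\sum_kE\Big[e^{\mathrm i\omega\Xi}\Big\{p\|\phi(\mathbf A_k)\|_F^2+\frac p{2(K-1)^{1/2}}\sum_{l\ne k}\langle\Phi_l,\phi(\mathbf H_k)\rangle\Big\}\Big],\tag{9}
$$

where $\Phi_l=\mathrm D\phi(\mathbf H_l)[\mathcal H(\mathbf G_l)]$. Formula (2) applies almost surely, and it shows that $(\mathbf I-\Pi_l)\Phi_l(\mathbf I-\Pi_l)=\mathbf 0$. Therefore

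$$
|\langle\Phi_l,\phi(\mathbf H_k)\rangle|\le2\|\Phi_l\|_F\,\|\Pi_l\Pi_k\|\,\|\phi(\mathbf H_k)\|_F .
$$

We next bound $\|\Phi_l\|_F$. The divided differences satisfy $|\phi^{[1]}(\lambda_i,\lambda_j)|\le C\min(1,s_p/|\lambda_i-\lambda_j|)$. They vanish unless one argument is among the $O(e_p)$ eigenvalues belonging to $\Pi_l$. By (5), for each $a\ge0$ at most $Ce_p2^{3a/2}$ eigenvalues lie within $2^as_p$ of $\pm\tau_0$. So the squared divided differences sum to at most $Ce_p^2\sum_{a\ge0}2^{-a/2}$ w.o.p. Since $\mathbf G_l$ is independent of $\mathbf H_l$, we obtain $E\|\Phi_l\|_F^2=O(e_p^2/p)$.

By Lemma 3 and the Cauchy–Schwarz inequality,

$$
p\,E|\langle\Phi_l,\phi(\mathbf H_k)\rangle|=O(e_ps_p^{1/2})=O(p^{-1/7}).
$$

Thus (9) reads $\Psi'(\omega)=-\omega Kv\{(1+\gamma)\kappa\}^{-2}\Psi(\omega)+o(1)$, locally uniformly in $\omega$. It follows that $\sum_jb_j\mathcal W_p(u_j)\Rightarrow N(0,v)$. These are the finite-dimensional laws of

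$$
\int_0^\infty(u-a^{2/3})_+\,dW(a)=\int_0^{u_+}W(a^{3/2})\,da,
$$

which proves (c). □

Let $\underline y=\min_{1\le k\le K}y_{kd_0}$.

**Lemma 5.**

*(a) For $\tau\le\underline y$, $S(\tau)$ equals $K\widehat\alpha(\tau^{\gamma+1}-\widehat\chi/\widehat\alpha)^2$ plus a term free of $\tau$, where $\widehat\alpha/\alpha\to1$ and $\widehat\chi/\chi\to1$ in probability.*

*(b) With probability tending to one, $\inf_{\tau\ge\underline y}S(\tau)\ge\inf_{\tau_0+s_p\le\tau\le\underline y}S(\tau)+c$.*

**Proof of Lemma 5.** Put $\Gamma_k=\overline{\mathbf G}_k-(K-1)^{1/2}\mathbf G_k$, and note that $\sum_k\Gamma_k=\mathbf 0$. Let $b_{ki}=y_{ki}-a_{ki}-\xi_{ki}=\mathbf u_{ki}^\top\Gamma_k\mathbf v_{ki}$. Then

$$
S(\tau)=\sum_k\sum_{i\le d_0}\{\min(y_{ki},\tau^{\gamma+1}y_{ki}^{-\gamma})-b_{ki}\}^2 .\tag{10}
$$

This gives the quadratic form in (a), with $K\widehat\alpha=\sum_k\sum_{i\le d_0}y_{ki}^{-2\gamma}$ and $K\widehat\chi=\sum_k\sum_{i\le d_0}y_{ki}^{-\gamma}b_{ki}$. By (6), $\widehat\alpha/\alpha\to1$.

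Suppose first that the $x_i$ converge. For $j\le d_0$, the function $z\mapsto\sum_{i\le j}\sigma_i(z\Theta+\overline{\mathbf G}_k)$ is convex and has the subgradient $\sum_{i\le j}a_{ki}$ at $z=1$. By (R3), for $z$ near $1$ it equals $\sum_{i\le j}y(zx_i)+o_P(1)$. The limit is differentiable, so the subgradients converge. Hence

$$
a_{ki}=x_iy'(x_i)+o_P(1)=y_i-r_i+o_P(1).
$$

Since $\xi_{ki}=o_P(1)$, we get $b_{ki}=r_i+o_P(1)$. This proves (a), and it gives $\sup_\tau|S(\tau)-K\ell(\tau)|=o_P(1)$. Part (b) follows from (C3) and the Lipschitz continuity of $\ell$.

Suppose next that the $x_i$ diverge, and write $x=x_{d_0}$. Since $|b_{ki}|\le\|\Gamma_k\|=O_P(1)$, (10) gives $S(\tau_0+s_p)=O_P(1)$ and $\inf_{\tau\ge\underline y}S(\tau)\to\infty$. This is (b).

For (a), fix a smooth odd compactly supported $f_0$ that vanishes on $[0,1/4]$ and equals $y^{-\gamma}$ on $[1/2,\,2\sup_p(x_1/x)]$. Put $f(y)=x^{-\gamma}f_0(y/x)$. With probability tending to one, $K\widehat\chi=\sum_k\langle f(\mathbf A_k),\Gamma_k\rangle$.

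The first-order Taylor remainder of $\mathbf H\mapsto e^{\mathrm i\omega\mathbf H}$ in a direction $\mathbf E$ has norm at most $\omega^2\|\mathbf E\|^2/2$. By Fourier inversion,

$$
\|f(\mathbf A_k)-f(\Theta)-\mathrm Df(\Theta)[\overline{\mathbf G}_k]\|=O_P(x^{-\gamma-2}).
$$

This remainder has rank $O(d_0)$, so its inner product with $\Gamma_k$ is $O_P(x^{-\gamma-2})$. The terms $\langle f(\Theta),\Gamma_k\rangle$ sum to zero. By (2), in the notation of Lemma 2,

$$
\mathrm Df(\Theta)[\mathbf G]=(\mathbf I-\mathbf U\mathbf U^\top)\mathbf G\mathbf V\mathbf D^{-\gamma-1}\mathbf V^\top+\mathbf U\mathbf D^{-\gamma-1}\mathbf U^\top\mathbf G(\mathbf I-\mathbf V\mathbf V^\top)+\mathbf U\mathbf F\mathbf V^\top,
$$

where $\|\mathbf F\|_F\le Cx^{-\gamma-1}\|\mathbf U^\top\mathbf G\mathbf V\|_F$. Take $\mathbf G=\overline{\mathbf G}_k$ and pair with $\Gamma_k$. By the law of large numbers, the first two terms give $\{1+o_P(1)\}\sum_ix_i^{-\gamma-1}$ and $\{\beta+o_P(1)\}\sum_ix_i^{-\gamma-1}$. The third gives $O_P(x^{-\gamma-1}/p)$. Since $\chi\sim(1+\beta)\sum_ix_i^{-\gamma-1}$, (a) follows. □

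**Proof of Theorem 1.** By Lemmas 4(a) and 5(b), $\widehat\tau<\underline y$ with probability tending to one. Condition (C2) gives $y(\kappa x_{d_0})\ge(1+c)y_{d_0}$. Together with (6), this shows that, with probability tending to one,

$$
\sigma_{d_0}(\mathbf A_0)\ge(1+c)\widehat\tau .\tag{11}
$$

Hence $\widehat d=d_0+n_0(\widehat\tau)$. Write $\widehat\tau=\tau_0-\widehat us_p$. By (5),

$$
\widehat d=d_0\ \text{ if }\widehat u\le-1,\qquad
\frac{\widehat d-d_0}{e_p}=\widehat u_+^{3/2}\{1+O(\widehat u_+s_p)\}+o(1).\tag{12}
$$

Put $\widehat\Delta=\widehat\chi/\widehat\alpha-\tau_0^{\gamma+1}$ and $D(u)=\tau_0^{\gamma+1}-(\tau_0-us_p)^{\gamma+1}$. Over the range corresponding to $0\le\tau\le\underline y$, the point $\widehat u$ minimizes $\mathcal Z_p+\mathcal S_p$ up to $o_P(1)$, where

$$
\mathcal S_p(u)=\kappa^2p\,\widehat\alpha\,D(u)\{D(u)+2\widehat\Delta\}.\tag{13}
$$

In all three cases $|\Delta|\ge c$, so $\widehat\Delta/\Delta\to1$ in probability by Lemma 5(a).

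(i) The vertex of the quadratic in Lemma 5(a) lies above $\tau_0+c$. By Lemma 5(b), it lies below $\underline y$. So the minimum of $\mathcal Z_p+\mathcal S_p$ over $u\le-1$ is $-g_p\{1+o_P(1)\}$. We also have $\mathcal S_p\ge0$ on $u\ge0$, and $\mathcal S_p=O_P(s_pg_p)$ on $[-1,L]$.

If $g=\infty$, Lemma 4 shows that the infimum over $u\ge-1$ is at least $-O_P(1+s_pg_p)$. Thus $\widehat u<-1$ with probability tending to one.

If $g<\infty$, near-minimizers over $u\ge-1$ are tight by Lemma 4(b). By Lemmas 1 and 4(c) and the argmin continuous mapping theorem [20, Theorem 3.2.2], the minimum over $u\ge-1$ and any near-minimizer converge jointly to $(-\zeta,U_0)$. Since $\Pr(\zeta=g)=0$ and $U_0>0$, comparing the two minima and using (12) proves (i).

(ii) Now $\mathcal S_p\ge0$ on $u\le0$. With probability tending to one, $\mathcal S_p(u)\ge-2h_pu$ for all $u\ge0$. Moreover, $\mathcal S_p(u)=-h_pu\{1+o_P(1)\}$ uniformly on any range where $|u|s_p\to0$. Hence $\mathcal Z_p+\mathcal S_p\Rightarrow\mathcal Z(u_+)-hu$ on $[-1,L]$. The minimum of the limit is negative, which excludes $u\le-1$, and Lemma 4(b) excludes large $u$. Thus $\widehat u\Rightarrow U_h$, and (12) applies.

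(iii) Substitute $u=h_p^{2/5}v$. Since $h_p=O(ps_p)$, we have $h_p^{2/5}s_p=O(p^{-2/5})$. By Lemma 4 and the bounds in (ii), $h_p^{-7/5}(\mathcal Z_p+\mathcal S_p)$ converges in probability to $8v^{7/2}/35-v$, uniformly on compact subsets of $[0,\infty)$. It is at least $-o_P(1)$ on $v\le0$. With probability tending to one, it is at least $cv^{7/2}-2v$ on $v\ge1$. Therefore $\widehat u/h_p^{2/5}\to(5/4)^{2/5}$, and (12) completes the proof. □

Case (i) with $g=0$ is the regime of massive data. Its limit $U_0^{3/2}$ is free of the signal. The exponent $\gamma$, the number of folds and the aspect ratio enter only through the scale $e_p$.

### 2.4. Random designs

For a random design, the iterates (3) depend on $t$ and on the central machine. The limit laws persist when the local samples are large, with no upper bound on the signal.

**Theorem 2.** *Let $\mathbf B_j=\mathbf B_0$ and $\varsigma_j=\varsigma$ for all $j$. Let the covariate vectors $\mathbf x_{i,j}$ be independent of each other and of the errors, with mean zero and covariance $\Sigma$, and let $\Sigma^{-1/2}\mathbf x_{i,j}$ be uniformly sub-Gaussian. Start (3) from least squares on the central machine and run it for a fixed number $t$ of iterations. If (C1)–(C3) hold, $n/p^6\to\infty$ and $m(p/n)^{t-1}=O(1)$, then the conclusions of Theorem 1 hold.*

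The proof needs a bound under multiplicative perturbations, which we derive from a standard identity of relative perturbation theory [15]. Let $R_\tau(y)=y-\eta_\tau(y)$.

**Lemma 6.** *If $\mathbf S$ is symmetric and $\|\mathbf S-\mathbf I\|\le1/2$, then*

$$
\|R_\tau(\mathbf S\mathbf A)\|\le C\|R_\tau(\mathbf A)\|,\qquad
\|R_\tau(\mathbf S\mathbf A)-R_\tau(\mathbf A)\|_F\le C\|R_\tau(\mathbf A)\|\,\|\mathbf S-\mathbf I\|_F,
$$

*where $C$ depends only on $\gamma$.*

**Proof of Lemma 6.** We may assume $\tau>0$. The function $\log R_\tau(y)$ is Lipschitz in $\log y$, with constant $\max(1,\gamma)$. Since $\sigma_i(\mathbf S\mathbf A)$ is within a factor $2$ of $\sigma_i(\mathbf A)$, the first bound follows. The same property gives, for all real $a,a'$,

$$
|R_\tau(a')-R_\tau(a)|\,(|a|+|a'|)\le C|a'-a|\max\{|R_\tau(a)|,|R_\tau(a')|\}.
$$

Let $\widetilde{\mathbf S}=\mathrm{diag}(\mathbf S,\mathbf I)$, so that $\mathcal H(\mathbf S\mathbf A)=\widetilde{\mathbf S}\mathcal H(\mathbf A)\widetilde{\mathbf S}$. Eigenpairs $(a,\mathbf w)$ of $\mathcal H(\mathbf A)$ and $(a',\mathbf w')$ of $\mathcal H(\mathbf S\mathbf A)$ satisfy

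$$
(a'-a)\mathbf w'^\top\mathbf w=a\,\mathbf w'^\top(\widetilde{\mathbf S}-\mathbf I)\mathbf w+a'\,\mathbf w'^\top(\mathbf I-\widetilde{\mathbf S}^{-1})\mathbf w .
$$

The sum of $\{R_\tau(a')-R_\tau(a)\}^2(\mathbf w'^\top\mathbf w)^2$ over all pairs equals $2\|R_\tau(\mathbf S\mathbf A)-R_\tau(\mathbf A)\|_F^2$. The two displays give the second bound. □

**Proof of Theorem 2.** The algorithm is equivariant under linear changes of the covariates, so we take $\Sigma=\mathbf I$. The matrices $\mathbf G_k$ are still independent and standard. Define $\mathbf A_k$ and $\mathcal C$ from them as before, and let $\varepsilon=(p/n)^{1/2}$. The normalized Gram matrices $\widehat\Sigma_{(k)}$ of the folds, and those of the blocks of the central machine, are $\mathbf I+O_P(\varepsilon)$ in operator norm [21, Theorem 4.6.1].

Leave out fold $k$, and compute $\widehat\Sigma_1$ and $\widehat\Sigma$ from the remaining rows. Put

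$$
\mathbf S=\widehat\Sigma_1^{1/2},\qquad \mathbf D_k^{(t)}=\frac{(N/p)^{1/2}(\widehat{\mathbf B}^{(t)}-\mathbf B_0)}{\kappa\varsigma},\qquad \mathbf D_k=\eta_\tau(\mathbf A_k)-\Theta .
$$

Then (3) becomes $\Theta+\mathbf D_k^{(t)}=\mathbf S^{-1}\eta_\tau(\mathbf A_k^{(t)})$, where

$$
\mathbf A_k^{(t)}=\mathbf S\Theta+\mathbf S^{-1}\Big\{(K-1)^{-1/2}\sum_{l\ne k}\widehat\Sigma_{(l)}^{1/2}\mathbf G_l+(\widehat\Sigma_1-\widehat\Sigma)\mathbf D_k^{(t-1)}\Big\}.
$$

It follows that

$$
\|\mathbf A_k^{(t)}-\mathbf S\mathbf A_k\|_F\le O_P(\varepsilon)\,(p^{1/2}+\|\mathbf D_k^{(t-1)}\|_F).\tag{14}
$$

The map $\eta_\tau$ is $(1+\gamma)$-Lipschitz, and

$$
\mathbf S^{-1}\eta_\tau(\mathbf S\mathbf A_k)-\eta_\tau(\mathbf A_k)=R_\tau(\mathbf A_k)-\mathbf S^{-1}R_\tau(\mathbf S\mathbf A_k).
$$

Also $\|R_\tau(\mathbf A_k)\|\le\|\overline{\mathbf G}_k\|+\|\mathbf D_k\|_F$. Lemma 6 and (14) therefore give, uniformly in $\tau$,

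$$
\|\mathbf D_k^{(t)}-\mathbf D_k\|_F\le O_P(\varepsilon p^{1/2})(1+\|\mathbf D_k\|_F)+O_P(\varepsilon)\|\mathbf D_k^{(t-1)}\|_F .
$$

The initial error is $\|\mathbf D_k^{(0)}\|_F=O_P\{(mp)^{1/2}\}$, and $\varepsilon^{t-1}m^{1/2}=O(1)$. Iterating the inequality, we see that at step $t$ the last term is absorbed by the first.

Up to a constant, the normalized criterion is now

$$
\mathcal C'(\tau)=\sum_k\|(K-1)^{1/2}\mathbf G_k-\widehat\Sigma_{(k)}^{1/2}\mathbf D_k^{(t)}\|_F^2 .
$$

Since $\|\mathbf D_k\|_F\le\mathcal C^{1/2}+O_P(p^{1/2})$, we obtain

$$
|\mathcal C'^{1/2}-\mathcal C^{1/2}|\le O_P(\varepsilon p^{1/2})(\mathcal C^{1/2}+p^{1/2})
$$

uniformly in $\tau$. As $\mathcal C(0)=O_P(p)$, both criteria are $O_P(p)$ at a near-minimizer of either. At such points they differ by $O_P(\varepsilon p^{3/2})=o_P(1/p)$. Hence $\widehat\tau$ minimizes $\mathcal C$ up to $o_P(1/p)$, and the analysis of $\widehat\tau$ in Theorem 1 applies.

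Finally, run the algorithm on the full sample at $\widehat\tau$. We have $\|R_{\widehat\tau}(\mathbf A_0)\|_F=O_P(p^{1/2})$. Indeed, the first $d_0$ singular values of $\mathbf A_0$ are comparable to those of $\mathbf A_1$, for which this bound holds, and the others are $O_P(1)$. The argument above, including (14), then gives

$$
\sigma_i(\mathbf A_0^{(t)})=\sigma_i(\mathbf A_0)\{1+O_P(\varepsilon)\}+O_P(\varepsilon p^{1/2})
$$

uniformly in $i$. Since $\varepsilon p^{1/2}=o(p^{-2})$, (11) and (12) remain valid. □

## 3. Order determination

We now translate Theorem 1 into conditions on $\gamma$ and the signal strength.

**Proposition 1.** *Assume the conditions of Theorem 1 or Theorem 2.*

*(i) If $\gamma\le1$, then $\Pr(\widehat d=d_0)\to0$. In probability, $\widehat d-d_0$ has exact order $\max(p^{1/7},\,p^{2/5}x_{d_0}^{-6\gamma/5})$.*

*(ii) If $\gamma>1$ and $x_{d_0}\to\infty$, then $\Pr(\widehat d=d_0)\to1$ if and only if $x_{d_0}^2/p\to0$. If $x_{d_0}^2/p\to\infty$, then $\Pr(\widehat d=d_0)\to0$ and $(\widehat d-d_0)/e_p\Rightarrow U_0^{3/2}$.*

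*(iii) If $\gamma>1$, the equation $y(x)^\gamma r(x)=\tau_0^{\gamma+1}$, at the limiting value of $\beta$, has a unique root $x_*>\beta^{1/4}$. Suppose that all $x_i$ equal a fixed $x$. Then $\widehat d$ is consistent if $x>x_*$, and $\widehat d-d_0$ has exact order $p^{2/5}$ if $x<x_*$.*

**Proof of Proposition 1.** The ratio $\chi/\alpha$ is a weighted average of the numbers

$$
y_i^\gamma r_i=y_i^{\gamma-1}(1+\beta+2\beta x_i^{-2}).
$$

If $\gamma\le1$, (C2) bounds each of them by $\tau_0^{\gamma+1}-c$. Hence $\Delta\le-c$ and $h_p\asymp p^{3/7}x_{d_0}^{-2\gamma}$. Part (i) follows from Theorem 1(ii)–(iii) along subsequences.

If $\gamma>1$ and $x_{d_0}\to\infty$, then $\Delta\asymp x_{d_0}^{\gamma-1}$ and $g_p\asymp p/x_{d_0}^2$. By Lemma 1, $\Pr(\zeta<g)=1$ only for $g=\infty$. Theorem 1(i) gives (ii).

For (iii), consider

$$
\log\{y(x)^\gamma r(x)\}=\frac{\gamma-1}2\log(x^2+1+\beta+\beta x^{-2})+\log(1+\beta+2\beta x^{-2}).
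$$

This function is convex in $\log x$ and tends to infinity. At $x=\beta^{1/4}$ it equals $\log\tau_0^{\gamma+1}$ and has negative slope. So the root $x_*$ is unique, and $\lim\Delta$ has the sign of $x-x_*$. Now apply Theorem 1(i) with $g=\infty$, or Theorem 1(iii). □

If the nonzero singular values of $\Sigma^{1/2}\mathbf B_0$ all equal $\theta$, then $x_i^2=N\theta^2/(\kappa^2p\varsigma^2)$. In case (ii) this gives $g_p\sim\kappa^4d_0\varsigma^2(p+q)^2/(N\theta^2)$, which proves (1). Increasing $\gamma$ moves the lower end $x_*$ of the window down towards $\beta^{1/4}$. It does not help at the upper end, since (1) is the same for every $\gamma>1$.

The failure occurs because the threshold falls slightly below the noise edge. It can be repaired without knowing $\varsigma$.

**Theorem 3.** *Assume the conditions of Theorem 1, with any $\gamma\ge0$.*

*(i) Let $\delta_p\to0$ and $p^{2/5}\delta_p\to\infty$; for example, $\delta_p=p^{-1/3}$. Then the rank obtained with $\lambda=(1+\delta_p)\widehat\lambda$ equals $d_0$ with probability tending to one.*

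*(ii) Suppose that $\mathbf B_j=\mathbf B_0$ and $\varsigma_j=\varsigma$ for all $j$, that $K$ divides $m$, and that $x_{d_0}\to\infty$. If each fold instead consists of $m/K$ whole machines, then the cross-validated rank is consistent without correction.*

**Proof of Theorem 3.** By Lemma 5(a), $\widehat\alpha\widehat\Delta=\widehat\chi-\widehat\alpha\tau_0^{\gamma+1}\ge-C$ with probability tending to one. Whatever the value of $\Delta$, (13) then gives $\mathcal S_p(u)\ge-Cps_pu$ for $u\ge0$. Comparing $\widehat u$ with $u=0$ and using Lemma 4, we find $\widehat u_+=O_P\{(ps_p)^{2/5}\}$. That is,

$$
\widehat\tau\ge\tau_0-O_P(p^{-2/5}).\tag{15}
$$

In (i), the threshold used is $(1+\delta_p)^{1/(\gamma+1)}\widehat\tau$. With probability tending to one, it exceeds $\tau_0+s_p$ by (15) and is below $\sigma_{d_0}(\mathbf A_0)$ by (11). The claim follows from (5).

In (ii), a training sample has $m/\kappa^2$ machines. By the definition of $\tau$, the criterion becomes $\mathcal C(\tau/\kappa)$. The final threshold is therefore $\kappa\widehat\tau$, where $\widehat\tau$ nearly minimizes $\mathcal C$. By (15), it exceeds $\tau_0+s_p$. Lemma 4 gives $\inf Q=O_P(1/p)$, so

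$$
S(\widehat\tau)\le S(\tau_0+s_p)+o_P(1)=O_P(1).
$$

By (10), $\widehat\tau^{\gamma+1}=O_P(x_{d_0}^\gamma)$. Hence $\kappa\widehat\tau=o_P(x_{d_0})$, which is below $\sigma_{d_0}(\mathbf A_0)$ with probability tending to one. □

## 4. Concluding remarks

The results are asymptotic, and we report no simulations. The scale $e_p$ grows slowly and contains the factor $(1+\gamma)^{-6/7}$, so few spurious directions should be expected in moderate dimensions. The dip of the criterion has width of order $p^{-4/7}$ in $\tau$, and a coarse grid of parameters may step over it.

Several cases remain open. Theorem 1 does not cover the boundary $\Delta\to0$ or a growing number of folds, and the condition $n\gg p^6$ in Theorem 2 is probably far from necessary. The proofs use Gaussian errors, so they do not apply directly to the sliced responses used for sufficient dimension reduction in [10]. It would be of interest to know whether the law of $U_0^{3/2}$ also governs the cross-validated structural dimension there.
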